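\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\h}{\overline h}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Lip}{{\mathrm{Lip}_c^{\h}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lla}{\langle\langle}
\newcommand{\rra}{\rangle\rangle}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A price adjustment proof of Levin's duality for capacity constrained transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levin's duality theorem for optimal transport with capacity constraints is derived from
an explicit recursion, in which prices are corrected by the current error in the
marginals. Expanding a square and summing gives the only estimate needed. The argument
uses no separation or minimax theorem and solves no auxiliary variational problem.
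\end{abstract}

\section{Introduction}

In the transport problem of Monge and Kantorovich, a supply $f(x)$ on $\R^m$ has to be
matched with a demand $g(y)$ on $\R^n$ as cheaply as possible, each unit sent along the
route $(x,y)$ costing $c(x,y)$. In the {\em capacity constrained} problem \cite{KM}, that
route can carry no more than a prescribed density $\h(x,y)$.

\medskip

We use the notation of Korman, McCann, and Seis \cite{KMS}. The marginals of a function
$h(x,y)$ are $\la h\ra_x=\int h\,dy$ and $\la h\ra_y=\int h\,dx$. Single brackets
$\la\cdot\ra$ stand for integration over $\R^m$ or $\R^n$, and double brackets
$\lla\cdot\rra$ for integration over $\R^m\times\R^n$. The problem is then to minimize
$I_c(h):=\lla ch\rra$ over the set of plans
\[
\Gamma^{\h}(f,g)\;:=\;\left\{h\mbox{ measurable}:\ 0\le h\le\h,\ \la h\ra_x=f,\
\la h\ra_y=g\right\}.
\]
Its dual is to maximize
\[
J(u,v,w)\;:=\;-\la uf\ra-\la vg\ra+\lla w\h\rra
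\]
over the set $\Lip$ of those
$(u,v,w)\in L^1(f\,dx)\times L^1(g\,dy)\times L^1(\h\,dxdy)$ for which
\[
w(x,y)\le 0\qquad\mbox{and}\qquad w(x,y)\le c(x,y)+u(x)+v(y).
\]

\medskip

The equality of the two optimal values is attributed to Levin; see
\cite[Theorem 4.6.14]{RR} and the first footnote of \cite{KMS}. We know of two kinds of
proof. The first rests on a general duality principle. Gover \cite[Section 4.2]{Gover}
uses an abstract theorem derived from Hahn--Banach. One can also apply Sion's minimax
theorem \cite{Sion} on the weak-$\star$ compact set $\{0\le h\le\h\}$, as Gamage
\cite[Theorem 3.9]{Gamage} does for constrained barycenters. Such proofs are short, but
the exchange of minimum and supremum, which is the substance of the result, is left to the
theorem quoted. The second kind is the elementary proof of \cite{KMS}. There the marginal
constraints are replaced by a quadratic penalty, a minimizer of the penalized problem is
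found among the extreme points described in \cite{KM2}, its Euler--Lagrange inequalities
are used to prove a penalized duality, and the penalty is finally removed.

\medskip

The proof in this note writes the dual variables down by a recursion. It shares two
ingredients with both the minimax and the penalization proofs: the choice
$w=\min\{c+u+v,0\}$, and the weak-$\star$ compactness of bounded sets in $L^\infty$. The
minimax theorem in the one, and the analysis of the penalized problem in the other, are
replaced by a telescoping sum. Compactness is used once, and the existence of an optimal
plan is obtained along the way. The statement is that of \cite[Theorem 1]{KMS}.

\begin{theorem}[Levin's duality]\label{T1}
Let $c\in L^1_{\loc}(\R^m\times\R^n)$, and let $0\le\h\in L^\infty(\R^m\times\R^n)$ have
compact support. If $f\in L^1(\R^m)$ and $g\in L^1(\R^n)$ are probability densities with
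$\Gamma^{\h}(f,g)\neq\emptyset$, then
\[
\min_{h\in\Gamma^{\h}(f,g)}I_c(h)\;=\;\sup_{(u,v,w)\in\Lip}J(u,v,w).
\]
\end{theorem}

The recursion itself is classical. It is the dual subgradient method, a form of Uzawa's
price adjustment \cite{Uzawa}. Recovering a primal solution by averaging along it goes back
to Shor \cite{Shor}, and was developed by Larsson, Patriksson, and Str\"omberg \cite{LPS}
and by Nedi\'c and Ozdaglar \cite{NO}, whose estimates are the closest to Lemma \ref{L1}
below. The idea of proving a minimax identity by running an algorithm is also well known;
see Freund and Schapire \cite{FS}. Our contribution is the observation that this
computation proves Theorem \ref{T1} directly. In particular, it needs no dual maximizer and
no strict feasibility condition, such as the one under which maximizers are constructed in
\cite{KMS2}.

\medskip

Section \ref{S2} explains the idea for a finite linear program. Section \ref{S3}, which can
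be read on its own, proves Theorem \ref{T1}.

\section{Finite-dimensional price adjustment}\label{S2}

Consider minimizing $c\cdot h$ among vectors with $0\le h\le\h$ and $Ah=f$, where $A$ is a
matrix and at least one such vector exists. If the constraint $Ah=f$ is replaced by a vector
of prices $u$, the cost becomes
\[
c\cdot h+u\cdot(Ah-f)\;=\;(c+A^Tu)\cdot h-u\cdot f.
\]
Its minimum over $0\le h\le\h$ is the dual value of $u$. It is reached by filling to
capacity the components where $c+A^Tu$ is negative and leaving the others empty. Let $S$ be
the supremum of the dual values, which is at most the cost of any feasible vector. Duality
amounts to finding a feasible vector of cost at most $S$.

\medskip

Start from $u_1=0$, let $h_k$ be the response to $u_k$ just described, and correct the
prices by $u_{k+1}=u_k+\frac1k(Ah_k-f)$. No single $h_k$ need be nearly feasible. However,
the prices record all past errors: if $H_N$ is the average of $h_1,\dots,h_N$ with weights
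$1,\frac12,\dots,\frac1N$, and $t_N$ is the sum of these weights, then
\begin{equation}\label{aff}
u_{N+1}\;=\;t_N\,(AH_N-f).
\end{equation}
On the other hand, the prices grow slowly, because $u_k\cdot(Ah_k-f)\le S-c\cdot h_k$.
Adding up the increments of $|u_k|^2$ gives
\[
|u_{N+1}|^2\;\le\;2t_N\,(S-c\cdot H_N)+O(1).
\]
As $t_N\to\infty$, this forces both $\limsup c\cdot H_N\le S$ and, by \eqref{aff},
$AH_N\to f$. Any limit point of $H_N$ is therefore the vector sought.

\medskip

With $t_N=1/\varepsilon$, identity \eqref{aff} is the affine relation between primal and
dual variables on which \cite{KMS} is built. There it links the optimizers of two penalized
problems; here it holds by construction.

\section{Proof of Levin's duality theorem}\label{S3}

We assume the hypotheses of Theorem \ref{T1} and prove its two inequalities separately.

\begin{prop}\label{P1}
If $h\in\Gamma^{\h}(f,g)$ and $(u,v,w)\in\Lip$, then $I_c(h)\ge J(u,v,w)$.
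\end{prop}

\begin{prop}\label{P2}
There are a plan $h_0\in\Gamma^{\h}(f,g)$ and triples $(u_k,v_k,w_k)\in\Lip$, $k\ge1$, with
$I_c(h_0)\le\sup_k J(u_k,v_k,w_k)$.
\end{prop}

Together they give $I_c(h_0)\le\sup J\le\inf I_c\le I_c(h_0)$, which is Theorem \ref{T1}.

\begin{proof}[Proof of Proposition \ref{P1}]
The constraints on $h$ make $ch$, $uh$, $vh$, and $wh$ integrable. Since
$ch\ge(w-u-v)h$ and $wh\ge w\h$,
\[
I_c(h)\;\ge\;\lla wh\rra-\la uf\ra-\la vg\ra\;\ge\;J(u,v,w).\qedhere
\]
\end{proof}

For Proposition \ref{P2}, set $u_1=0$ and $v_1=0$, and define for $k\ge1$
\begin{align}
h_k&:=\h\,\chi_{\{c+u_k+v_k<0\}}, & w_k&:=\min\{c+u_k+v_k,0\},\label{response}\\
u_{k+1}&:=u_k+\tfrac1k\left(\la h_k\ra_x-f\right), &
v_{k+1}&:=v_k+\tfrac1k\left(\la h_k\ra_y-g\right).\label{update}
\end{align}
Because $\Gamma^{\h}(f,g)\ne\emptyset$, the density $f$ lies between $0$ and $\la\h\ra_x$,
as does $\la h_k\ra_x$, and similarly in $y$. Hence, almost everywhere,
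\begin{equation}\label{bound}
|\la h_k\ra_x-f|\le\la\h\ra_x,\qquad|\la h_k\ra_y-g|\le\la\h\ra_y.
\end{equation}
The marginals of $\h$ are bounded and compactly supported, so the same is true of each
$u_k$ and $v_k$. As $|w_k|\le|c|+|u_k|+|v_k|$, it follows that $(u_k,v_k,w_k)\in\Lip$. The
constants
\[
S:=\sup_kJ(u_k,v_k,w_k),\qquad C:=\|\la\h\ra_x\|_2^2+\|\la\h\ra_y\|_2^2
\]
are finite, the first by Proposition \ref{P1}. Finally, we form the averages
\[
H_N:=\frac1{t_N}\sum_{k=1}^N\frac{h_k}{k},\qquad\mbox{where}\quad
t_N:=\sum_{k=1}^N\frac1k,
\]
and note that $0\le H_N\le\h$.

\begin{lemma}[Cost and marginals of the averages]\label{L1}
For every $N\ge1$,
\begin{equation}\label{key}
I_c(H_N)+\frac{t_N}2\left(\|\la H_N\ra_x-f\|_2^2+\|\la H_N\ra_y-g\|_2^2\right)
\;\le\;S+\frac{C}{t_N}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{response} we have $w_k\h=(c+u_k+v_k)h_k$. Integrating this identity gives
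\[
\la u_k(\la h_k\ra_x-f)\ra+\la v_k(\la h_k\ra_y-g)\ra
\;=\;J(u_k,v_k,w_k)-I_c(h_k)\;\le\;S-I_c(h_k).
\]
Put $E_k:=\|u_k\|_2^2+\|v_k\|_2^2$. We square and integrate \eqref{update}, estimating the
cross terms by the last display and the quadratic terms by \eqref{bound}:
\[
E_{k+1}\;\le\;E_k+\frac2k\left(S-I_c(h_k)\right)+\frac{C}{k^2}.
\]
Since $E_1=0$ and $\sum k^{-2}\le2$, summation over $k=1,\dots,N$ yields
\[
E_{N+1}\;\le\;2t_N\left(S-I_c(H_N)\right)+2C.
\]
Summing \eqref{update} shows that $u_{N+1}=t_N(\la H_N\ra_x-f)$ and
$v_{N+1}=t_N(\la H_N\ra_y-g)$. Insert these into $E_{N+1}$ and divide by $2t_N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
We have $t_N\to\infty$ and $I_c(H_N)\ge-\lla|c|\h\rra>-\infty$, so \eqref{key} implies
\[
\limsup_{N\to\infty}I_c(H_N)\le S,\qquad
\la H_N\ra_x\to f\quad\mbox{and}\quad\la H_N\ra_y\to g\quad\mbox{in }L^2.
\]
Since $0\le H_N\le\h$, a subsequence converges weakly-$\star$ in $L^\infty$ to some $h_0$
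with $0\le h_0\le\h$. All these functions vanish outside the compact support of $\h$, so
along the subsequence
\[
\lla\zeta H_N\rra\to\lla\zeta h_0\rra\qquad\mbox{for every }
\zeta\in L^1_{\loc}(\R^m\times\R^n).
\]
The choice $\zeta=c$ gives $I_c(h_0)\le S$. An arbitrary $\zeta=\zeta(x)\in L^2(\R^m)$ gives
$\la\zeta f\ra=\la\zeta\la h_0\ra_x\ra$, whence $\la h_0\ra_x=f$. In the same way
$\la h_0\ra_y=g$, and so $h_0\in\Gamma^{\h}(f,g)$.
\end{proof}

\end{document}
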